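# Lipschitz potentials for descent methods in convex single- and multicriteria optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every nested family of closed convex sets in $\mathbb R^n$ with a common point has a Lipschitz potential. This is a function that falls by at least the length of the step whenever a point is projected, up to a fixed factor, onto a member of the family. Its Lipschitz constant depends only on $n$ and the factor. In particular, every differentiable convex function with a minimizer satisfies a Lipschitz form of the Kurdyka–Łojasiewicz inequality, once its gradient may be turned by an arbitrarily small angle. For such a function, steepest descent with inexact directions, varying but uniformly equivalent norms, and summable errors has finite length. If the gradient is Lipschitz, stochastic gradient descent with bounded variance and predictable, uniformly bounded and positive definite scalings converges almost surely for nonincreasing steplengths with $\sum t_k=\infty$ and $\sum t_k^{3/2}<\infty$. The last condition is sharp. With two criteria, steepest descent may have no Lipschitz potential. Its bounded runs on differentiable convex multicriteria problems converge under errors $O(k^{-p})$ if $p>2$, and need not converge if $p<2$.

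**Key words:** Multicriteria optimization, steepest descent, convex functions, Kurdyka–Łojasiewicz inequality, variable metric, stability

## 1 Introduction

The steepest descent method of Fliege and Svaiter [11] decreases several objective functions at once, without combining them into a scalar one. With implementation in mind, its authors accept approximate search directions and consider non-Euclidean norms. An implementation also makes errors, which may increase the objectives. It is therefore natural to ask whether some scalar quantity pays for the length of every descent step and changes only in proportion to an error. We call such a quantity a *Lipschitz potential*.

The usual tool for convex problems is the distance to a solution [7]. It tolerates summable errors, but it gives no bound on length and is tied to one metric. Accordingly, the convergence proof in [12] needs directions that are negative convex combinations of the gradients, and the variable metric theory in [8] needs a summability condition on the changes of the metric.

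A second tool is the Kurdyka–Łojasiewicz inequality [13], which rescales the objective $f$ to a function $\varphi\circ f$ of slope at least one. It covers general descent directions [1, 3], but it fails for some smooth convex functions in the plane [5, 6]. Where it holds, $\varphi\circ f$ need not be Lipschitz.

Closest to our work are the length bounds for self-contracted curves [14, 9], their extensions [17, 10], and their applications to algorithms [4]. These bounds impose a metric inequality on the whole trajectory, which an arbitrarily small error can destroy.

In this paper, we prove that a Lipschitz potential exists for every nested family of closed convex sets with a common point, with a constant independent of the family (Theorems 1 and 2). This gives a substitute for the Kurdyka–Łojasiewicz inequality for all differentiable convex functions with a minimizer (Theorem 3). We apply it to deterministic and stochastic methods that are not monotone. For several criteria the level sets are no longer nested, and we show that the method of [11] can then lack a Lipschitz potential. In this sense it really is not a scalarization. We determine the critical exponent for the errors that its bounded runs tolerate.

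## 2 Notation

The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Inequalities between vectors are componentwise. A sequence has *finite length* if $\sum_k\|x^{(k+1)}-x^{(k)}\|<\infty$.

Throughout, $F:\mathbb R^n\to\mathbb R^m$ has convex differentiable, hence continuously differentiable, components. Its Jacobian is $JF$. Put
$$f_x(v):=\max_i\langle\nabla F_i(x),v\rangle,\qquad \mu(x):=\operatorname{dist}\big(0,\operatorname{conv}\{\nabla F_1(x),\dots,\nabla F_m(x)\}\big).$$
The function $\mu$ is continuous, and $\min_{\|v\|\le1}f_x(v)=-\mu(x)$. By convexity,
$$\max_i\big(F_i(z)-F_i(x)\big)\ge-\mu(x)\|z-x\|\qquad\text{for all }z. \tag{1}$$
A point $x$ is *Pareto critical* if $\mu(x)=0$. It is then *weakly Pareto optimal*: no $z$ satisfies $F(z)<F(x)$.

A *chain* is a family $\mathcal C$ of nonempty closed convex subsets of $\mathbb R^n$ that is totally ordered by inclusion. Let $c\in\,]0,1]$. A pair $(x,y)$ of distinct points is a *$c$-step* if there is a $C\in\mathcal C$ with
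$$y\in C,\qquad \operatorname{dist}(x,C)\ge c\|x-y\|. \tag{2}$$

## 3 Paths and their gaps

Fix $n$ and $c$. A *path* $I$ consists of a chain, points $x_0,\dots,x_N$, and a division of the indices $0,\dots,N-1$ into *regular* and *free* ones. For regular $k$, the pair $(x_k,x_{k+1})$ must be a $c$-step, and a set $C_k$ as in (2) is specified. Nothing is required for free $k$.

For regular $k$, let $\hat x_k$ be the projection of $x_k$ onto $C_k$. Define the *normal* $u_k$ and the affine function $a_k$ by
$$u_k:=\frac{x_k-\hat x_k}{\|x_k-\hat x_k\|},\qquad a_k(y):=\langle u_k,y-\hat x_k\rangle .$$
Then $a_k$ is $1$-Lipschitz, $a_k\le0$ on $C_k$, and $a_k(x_k)\ge c\|x_{k+1}-x_k\|$.

Let $L(I)$ be the total length of all steps and $B(I)$ that of the free steps. The *gap* of $I$ is
$$\Delta(I):=\max\big(\{0\}\cup\{a_k(x_0)\mid k\text{ regular}\}\big).$$
A *subpath* is formed by consecutive points, and its gap is measured at its own first point. We call $I$ *$K$-controlled* if
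$$L(J)\le K\big(\Delta(J)+B(J)\big)\qquad\text{for every subpath }J\text{ of }I.$$

**Lemma 1.**

1. *A path with one step is $(1/c)$-controlled.*
2. *A path formed by a $K'$-controlled part followed by a $K''$-controlled part is $K$-controlled, where $1+K=(1+K')(1+K'')$.*
3. *If $I$ is $K$-controlled, $k$ is regular and $j>k$, then $a_k(x_j)\le KB(I)$.*

*Proof:* The first claim follows from the definitions.

For the second, split a subpath $J$ into its two parts $J'$ and $J''$, and put $D:=\Delta(J)+B(J)$. We have $\Delta(J')\le\Delta(J)$ and $\Delta(J'')\le\Delta(J)+L(J')$. Hence $L(J')\le K'D$ and $L(J'')\le K''(1+K')D$.

For the third, let $i$ be the largest regular index with $k\le i<j$ and $C_i\subseteq C_k$. Then $x_{i+1}\in C_k$. Since the sets are totally ordered, every regular $l$ with $i<l<j$ has $C_k\subseteq C_l$, and so $a_l(x_{i+1})\le0$. The subpath from $x_{i+1}$ to $x_j$ thus has gap zero, and its length is at most $KB(I)$. As $a_k(x_{i+1})\le0$, the claim follows. □

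## 4 Bounding the length of a path

**Theorem 1.** *There is a constant $K=K(n,c)\ge1$ such that every path is $K$-controlled.*

The difficulty is that a short free step can lead to a much larger member of the chain, and further free steps can occur before this loss is recovered. We argue by induction on the set of normals. The device of cutting a sequence into stretches that omit one member of a finite family is familiar from products of projections [2].

### 4.1 A minimal set of normals

Call a compact subset $\Sigma$ of the unit sphere *admissible* if there are $\varepsilon>0$ and $K$ such that every path whose normals all have distance less than $\varepsilon$ from $\Sigma$ is $K$-controlled. The empty set is admissible, because it allows only free steps. We must show that the whole sphere is admissible. Suppose that it is not.

The intersection of a totally ordered family of inadmissible sets is inadmissible. Indeed, if it were admissible with some $\varepsilon$, its open $\varepsilon/2$-neighborhood would contain a member of the family by compactness, and that member would be admissible. By Zorn's lemma there is a minimal inadmissible set $\Sigma$, and $\Sigma\neq\emptyset$.

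Let $W$ be the linear span of $\Sigma$, let $P$ be the orthogonal projection onto $W$, and let $s_1,\dots,s_d\in\Sigma$ be a basis of $W$. Choose $\theta\in\,]0,1]$ with
$$\sum_{i=1}^d|\langle s_i,v\rangle|\ge2\theta\|Pv\|\qquad\text{for all }v,$$
and set
$$w:=s_1+\dots+s_d,\qquad \eta:=\frac{\theta}{2d},\qquad\tau:=\frac{\theta}{12d}.$$
By minimality, the sets $\Sigma_i:=\{s\in\Sigma\mid\|s-s_i\|\ge\eta/2\}$ are admissible. Let $\varepsilon_0\le\eta/2$ and $K_0\ge1$ be constants that serve for all of them.

From now on we consider only paths whose normals have distance less than $\varepsilon$ from $\Sigma$, where $0<\varepsilon\le\varepsilon_0$. The number $\varepsilon$ will be chosen last, and no other constant depends on it. For these normals,
$$|\langle u_k,v-Pv\rangle|\le\varepsilon\|v\|,\qquad\text{so}\qquad a_k(y)\le a_k(y')+\|P(y-y')\|+\varepsilon\|y-y'\|. \tag{3}$$

A path is *complete* if for every $i$ it has a normal with $\|u_k-s_i\|\le\eta$. An incomplete path has all its normals at distance less than $\varepsilon$ from a single set $\Sigma_i$, so it is $K_0$-controlled.

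A *round* is a complete path that becomes incomplete when its last step is removed. By Lemma 1, rounds are $K_1$-controlled with $K_1:=(1+K_0)(1+1/c)$. Every path splits into consecutive rounds followed by an incomplete, possibly trivial, remainder.

**Lemma 2.** *Consider a round with first point $y$ and length $r$. Suppose that $\alpha\ge0$ and that $a_k(y')\le\alpha$ for all its regular indices. Then*
$$\langle w,y-y'\rangle\ge\theta\|P(y-y')\|-2d\big(r+\alpha+\varepsilon\|y-y'\|\big).$$

*Proof:* Put $v:=y'-y$. Given $i$, take $k$ in the round with $\|u_k-s_i\|\le\eta$. Since $a_k(y)\ge a_k(x_k)-r\ge-r$, we have $\langle u_k,v\rangle\le r+\alpha$. By (3),
$$\langle s_i,v\rangle=\langle s_i,Pv\rangle\le r+\alpha+\varepsilon\|v\|+\eta\|Pv\|=:b.$$
As $b\ge0$, this gives $-\langle s_i,v\rangle\ge|\langle s_i,v\rangle|-2b$. Now sum over $i$ and use $2d\eta=\theta$. □

### 4.2 Finding a short round

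Lemma 2 is useful when the round is short. The next lemma provides short rounds at regular intervals.

**Lemma 3.** *There is an integer $M$, independent of $\varepsilon$, with the following property. Let $J$ consist of $T\ge M$ rounds. Let $E$ satisfy $E\ge B(J)$, $E\ge\varepsilon L(J)$, and $E\ge a_k(x_j)$ for all regular $k$ and all $j>k$ in $J$. Then one of the last $M$ rounds of $J$ has length at most $\tau\Delta(J)+4K_1E$.*

*Proof:* For $0\le t<T$, let round $t$ run from $y_t$ to $y_{t+1}$ and have length $r_t$. Put $q_t:=P(y_t-y_0)$ for $0\le t\le T$, and $D:=\Delta(J)+E>0$.

Let $y^*$ be a convex combination of points of $J$. Suppose that $\alpha\ge0$ and that $a_k(y^*)\le\alpha$ for all regular $k$ in round $t$. Since the round is $K_1$-controlled, (3) gives
$$r_t\le K_1\big(\alpha+\|P(y_t-y^*)\|+2E\big). \tag{4}$$

We first bound $\|q_t\|$ independently of $T$. Taking $y^*=y_0$ in (4), we get
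$$r_t\le K_1(\|q_t\|+2D), \tag{5}$$
and in particular $r_0\le2K_1D$. For $0<t<T$, apply Lemma 2 to round $0$ with $y'=y_t$ and $\alpha=E$. Apply it also to round $t$ with $y'=y_0$ and $\alpha=\Delta(J)$. Adding the two inequalities yields
$$\frac\theta d\|q_t\|\le r_t+r_0+3D\le r_t+5K_1D. \tag{6}$$

Put $\delta:=\theta/(2dK_1)$. Suppose that $t<t'$, that $0<\|q_t\|\le\|q_{t'}\|$, and that the unit vectors in the directions of $q_t$ and $q_{t'}$ are within distance $\delta$. The point
$$y^*:=y_0+\frac{\|q_t\|}{\|q_{t'}\|}(y_{t'}-y_0)$$
lies between $y_0$ and $y_{t'}$, so (4) applies with $\alpha=D$. It gives $r_t\le K_1(\delta\|q_t\|+3D)$. Together with (6), this implies
$$\|q_t\|\le R_0D,\qquad R_0:=16dK_1/\theta .$$

Call $t$ a *record* if $\|q_t\|$ exceeds $R_0D$ and all earlier norms $\|q_s\|$. We have just shown that the directions of two records are more than $\delta$ apart. The number of records is therefore at most some $\nu=\nu(d,\delta)$. The quantity $\max\{R_0D,\|q_0\|,\dots,\|q_t\|\}$ grows only at records. By (5) and $R_0\ge2$, it grows each time by a factor of at most $1+2K_1$. Hence
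$$\|q_t\|\le RD\quad\text{for all }t,\qquad R:=(1+2K_1)^\nu R_0 .$$

Choose $M$ so that any $M$ points in a ball of radius $R$ in $W$ include two within distance $\tau/K_1$. Among the last $M$ rounds there are then $t<t'$ with $\|q_t-q_{t'}\|\le\tau D/K_1$. Taking $y^*=y_{t'}$ and $\alpha=E$ in (4) gives
$$r_t\le\tau D+3K_1E\le\tau\Delta(J)+4K_1E. \qquad\square$$

### 4.3 Proof of Theorem 1

Let $I$ be one of the paths under consideration, with length $L$, free length $B$ and gap $\Delta$. Put
$$K_2:=(1+K_1)^{3M},\qquad \mathcal E:=K_2B+\varepsilon L .$$
By Lemma 1, a subpath made of at most $3M$ pieces, each a round or the remainder, is $K_2$-controlled.

Collect the rounds of $I$ into consecutive groups of $M$, numbered $1,\dots,g$, so that fewer than $M$ rounds and the remainder are left over. If $g=0$, then $I$ is $K_2$-controlled. Assume that $g\ge1$.

For $1\le j\le g$, select a shortest round of group $j$, with first point $z_j$ and length $\rho_j$. For $j=0$, select the first round of $I$, with first point $z_0=x_0$ and length $\rho_0$. Put
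$$h_j:=\|P(z_{j+1}-z_j)\|\quad(0\le j<g),\qquad h:=\sum_{j<g}h_j .$$
For $0\le j\le g$, let $I_j$ consist of those of the groups $j-1$, $j$, $j+1$ that exist, and put $E_j:=K_2B(I_j)+\varepsilon L(I_j)$. Then $\sum_jE_j\le3\mathcal E$. By Lemma 1,
$$a_k(x_l)\le K_2B(I_j)\qquad\text{for regular $k$ and $l>k$ within }I_j. \tag{7}$$

*Bounding $h$ by the selected rounds.* For $0\le j<g$, Lemma 2 and (7) give
$$\langle w,z_j-z_{j+1}\rangle\ge\theta h_j-2d(\rho_j+E_j).$$
(If the rounds selected for $0$ and $1$ coincide, the case $j=0$ is trivial.) For the last selected round, Lemma 2 with $y'=z_0$ and $\alpha=\Delta$ gives
$$\langle w,z_g-z_0\rangle\ge-2d(\rho_g+\Delta+\varepsilon L).$$
The left-hand sides add up to zero. Hence
$$\theta h\le2d\Big(\sum_{j=0}^g\rho_j+\Delta+4\mathcal E\Big). \tag{8}$$

*Bounding the selected rounds.* Clearly $\rho_0\le K_1(\Delta+\mathcal E)$. For $1\le j\le g$, let $J_j$ be the subpath from $z_{j-1}$ to the end of group $j$. It is contained in $I_j$, so Lemma 3 applies with $E=E_j$ and gives
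$$\rho_j\le\tau\Delta(J_j)+4K_1E_j .$$
For $j<g$, compare $z_{j-1}$ with $z_{j+1}$ by means of (3) and (7). This gives $\Delta(J_j)\le h_{j-1}+h_j+E_j$. For $j=g$, compare $z_{g-1}$ with $z_0$ to get $\Delta(J_g)\le\Delta+h+\varepsilon L$. Therefore
$$\sum_{j=1}^g\rho_j\le\tau(3h+\Delta+4\mathcal E)+12K_1\mathcal E .$$
Insert these bounds into (8). Since $6d\tau=\theta/2$, we obtain $h\le K_3(\Delta+\mathcal E)$, with $K_3$ independent of $I$ and $\varepsilon$.

*Bounding the length.* By (3) and (7), the subpath from $z_j$ to $z_{j+1}$ has gap at most $h_j+E_j$. Its length is thus at most $K_2(h_j+2E_j)$. The subpath from $z_g$ to the end of $I$ has at most $2M$ pieces and gap at most $\Delta+h+\varepsilon L$. Its length is thus at most $K_2(\Delta+h+\mathcal E)$. Altogether,
$$L\le K_2(2h+\Delta+7\mathcal E)\le K_4(\Delta+K_2B+\varepsilon L),$$
where $K_4\ge1$ is independent of $I$ and $\varepsilon$.

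Now choose $\varepsilon:=\min\{\varepsilon_0,1/(2K_4)\}$. Then $L\le2K_4K_2(\Delta+B)$ for all paths under consideration, and these include their own subpaths. So $\Sigma$ is admissible, which is a contradiction. □

## 5 Constructing the potential

We pass from paths to a function by taking a supremum, as is done for cyclically monotone maps [16, Theorem 24.8].

**Theorem 2.** *Let $\mathcal C$ be a chain whose intersection $S$ is nonempty, and let $K=K(n,c)$. There is a $K$-Lipschitz function $V:\mathbb R^n\to\mathbb R$ with*
$$\operatorname{dist}(x,S)\le V(x)\le K\operatorname{dist}(x,S)\qquad\text{for all }x, \tag{9}$$
$$V(y)\le V(x)-\|x-y\|\qquad\text{for every $c$-step }(x,y). \tag{10}$$

*Proof:* Add $S$ to the chain. Define $V(x)$ as the supremum of $L(I)-KB(I)$ over all paths for this chain that start at $x$. The trivial path gives $V\ge0$. Every $a_k$ is nonpositive on $S$, so $\Delta(I)\le\operatorname{dist}(x,S)$, and Theorem 1 gives the upper bound in (9).

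Placing a free step from $x$ to $y$ in front of a path shows that $V(x)\ge V(y)-(K-1)\|x-y\|$ for all $x,y$. Placing a regular step in front proves (10). For $x\notin S$, the projection onto $S$ is a $c$-step, which gives the lower bound in (9). □

**Corollary 1.** *In the setting of Theorem 2, suppose that for each $k$ either $y^{(k)}=x^{(k)}$ or $(x^{(k)},y^{(k)})$ is a $c$-step. Then*
$$\sum_k\|y^{(k)}-x^{(k)}\|\le K\Big(\operatorname{dist}(x^{(1)},S)+\sum_k\|x^{(k+1)}-y^{(k)}\|\Big).$$

*Proof:* Sum the inequalities $V(x^{(k+1)})\le V(x^{(k)})-\|y^{(k)}-x^{(k)}\|+K\|x^{(k+1)}-y^{(k)}\|$. □

**Theorem 3.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable, with a nonempty set $S$ of minimizers. Let $\delta\in\,]0,1[$ and $K=K(n,\delta)$. There is a $K$-Lipschitz function $V$ satisfying (9) such that, at every $x\notin S$ where $V$ is differentiable,*
$$1\le\|\nabla V(x)\|\le K,\qquad \angle\big(\nabla V(x),\nabla f(x)\big)\le\arcsin\delta. \tag{11}$$

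*Proof:* Apply Theorem 2 to the nonempty level sets $\{f\le r\}$ with $c=\delta$. Let $x\notin S$, and let $v$ be a unit vector with $\langle\nabla f(x),v\rangle<-\delta\|\nabla f(x)\|$. For small $t>0$ we have $f(x)-f(x+tv)\ge\delta t\|\nabla f(x)\|$. By (1), $(x,x+tv)$ is a $\delta$-step, and so
$$V(x+tv)\le V(x)-t\qquad\text{for small }t>0. \tag{12}$$
If $V$ is differentiable at $x$, it follows that $\langle\nabla V(x),v\rangle\le-1$ for all unit vectors $v$ within the angle $\arccos\delta$ of $-\nabla f(x)$. This implies (11). □

*Remark 1.* The Kurdyka–Łojasiewicz inequality asks for a function of slope at least one whose gradient is exactly parallel to $\nabla f$. Theorem 3 shows that its failure for convex functions [5, 6] disappears when any positive angle is allowed.

*Remark 2.* The Lipschitz bound in Theorem 3 is more than the Kurdyka–Łojasiewicz inequality can supply. The nonconvex polynomial $f(a,b)=b^3-3a^4b$ satisfies that inequality. On the arcs $b=\pm a^2$, $a>0$, its negative gradient is a positive multiple of $(\pm1,0)$. Near the origin, a Lipschitz function satisfying (11) almost everywhere would decrease at a fixed positive rate outwards along the upper arc and inwards along the lower one. Then $V(r,-r^2)-V(r,r^2)$ would be at least a positive multiple of $r$, although the two points are only $2r^2$ apart.

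## 6 The complete algorithm

Fix $\kappa\in\,]0,1]$. We accept any search direction $v$ at $x$ with
$$f_x(v)\le-\kappa\mu(x)\|v\|,\qquad\kappa\mu(x)\le\|v\|\le\mu(x)/\kappa. \tag{13}$$
The exact steepest descent direction, which is minus the shortest convex combination of the gradients, satisfies (13) with $\kappa=1$.

More generally, let $\gamma$ be a gauge with $A^{-1}\|v\|\le\gamma(v)\le A\|v\|$. Suppose, as in [11], that $f_x(v)+\gamma(v)^2/2$ is at most $\sigma$ times its minimal value, where $\sigma\in\,]0,1]$. Then
$$\mu(x)\|v\|\ge-f_x(v)\ge\frac{\|v\|^2+\sigma\mu(x)^2}{2A^2},$$
which gives (13) with $\kappa=\sigma/(2A^2)$. The gauge may change arbitrarily from one iteration to the next, as long as $A$ is fixed.

**Algorithm 1.**

1. Fix $\beta\in\,]0,1[$, $\kappa\in\,]0,1]$ and a starting point $x^{(1)}$. Let $k:=1$.
2. Find $v^{(k)}$ satisfying (13) at $x^{(k)}$.
3. Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $F(x^{(k)}+tv^{(k)})\le F(x^{(k)})+\beta tJF(x^{(k)})v^{(k)}$.
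4. Put $y^{(k)}:=x^{(k)}+t_kv^{(k)}$ and $x^{(k+1)}:=y^{(k)}+e^{(k)}$, where $e^{(k)}$ is an arbitrary error. Increase $k$ and return to Step 2.

Step 3 is well defined by [11, Lemma 4]. At a critical point we have $v^{(k)}=0$ and $t_k=1$. Writing $\mu_k:=\mu(x^{(k)})$ and $\ell_k:=\|y^{(k)}-x^{(k)}\|$, we have
$$F_i(y^{(k)})\le F_i(x^{(k)})-\beta\kappa\mu_k\ell_k\quad\text{for all }i,\qquad\ell_k\le\mu_k/\kappa. \tag{14}$$

**Lemma 4.** *If $x^{(k)}\to x^*$ and $e^{(k)}\to0$, then $x^*$ is Pareto critical.*

*Proof:* We have $\ell_k\to0$. If $\mu(x^*)>0$, then $\|v^{(k)}\|$ stays away from zero, so $t_k\to0$. For large $k$ the value $2t_k$ was therefore rejected. Hence, for some $i$ depending on $k$,
$$F_i(x^{(k)}+2t_kv^{(k)})-F_i(x^{(k)})-2t_k\langle\nabla F_i(x^{(k)}),v^{(k)}\rangle>2(1-\beta)\kappa\mu_k\ell_k .$$
The left-hand side is $o(\ell_k)$ by continuity of the gradients, which is a contradiction. □

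## 7 Convergence of the steepest descent method

### 7.1 One criterion

**Theorem 4.** *Let $m=1$, let the set $S$ of minimizers be nonempty, and let $\sum_k\|e^{(k)}\|<\infty$. Then the sequence produced by Algorithm 1 converges to a point of $S$. With $K=K(n,\beta\kappa)$,*
$$\sum_k\|x^{(k+1)}-x^{(k)}\|\le K\operatorname{dist}(x^{(1)},S)+(K+1)\sum_k\|e^{(k)}\|.$$

*Proof:* By (1) and (14), each pair $(x^{(k)},y^{(k)})$ with $\ell_k>0$ is a $\beta\kappa$-step for the chain of level sets. Apply Corollary 1 and Lemma 4. □

### 7.2 Several criteria

For $m\ge2$, errors can lead to level sets that are not comparable. An additional variable restores a chain if the errors decay fast enough.

**Theorem 5.** *Let $m$ be arbitrary and $\|e^{(k)}\|=O(k^{-p})$ with $p>2$. If the sequence produced by Algorithm 1 is bounded, then it has finite length and converges to a weakly Pareto optimal point.*

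*Proof:* Since $F$ is Lipschitz on bounded sets, there is an $A>0$ with $F_i(x^{(k+1)})\le F_i(y^{(k)})+Ak^{-p}$ for all $i$ and $k$. Put
$$q:=\frac{p-2}2,\qquad s_k:=k^{-q},\qquad\psi(s):=2^pA|s|^{(p-1)/q}.$$
The function $\psi$ is convex and differentiable, and $\psi(s_k)-\psi(s_{k+1})\ge Ak^{-p}$. For some constant $A'$,
$$\psi'(s_k)\le A'k^{-p/2},\qquad s_k-s_{k+1}+\|e^{(k)}\|\le A'k^{-p/2}.$$
Define $\tilde F_i(x,s):=F_i(x)+\psi(s)$ and $X^{(k)}:=(x^{(k)},s_k)$. By (14),
$$\tilde F_i(X^{(k+1)})\le\tilde F_i(X^{(k)})-\beta\kappa\mu_k\ell_k .$$
So the sets $C_k:=\{X\mid\tilde F(X)\le\tilde F(X^{(k+1)})\}$ form a chain in $\mathbb R^{n+1}$. Every accumulation point of $(X^{(k)})_k$ belongs to all of them.

Suppose that $\ell_k\ge k^{-p/2}$. Then $\|X^{(k+1)}-X^{(k)}\|\le(1+A')\ell_k$, and $\psi'(s_k)\le A'\mu_k/\kappa$ by (14). Applying (1) to $\tilde F$ gives
$$\operatorname{dist}(X^{(k)},C_k)\ge\frac{\beta\kappa\mu_k\ell_k}{\mu_k+\psi'(s_k)}\ge\frac{\beta\kappa}{(1+A'/\kappa)(1+A')}\,\|X^{(k+1)}-X^{(k)}\| .$$
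These steps are therefore $c$-steps for a fixed $c$. The remaining steps have total length at most $(1+A')\sum_kk^{-p/2}<\infty$. Treating them as errors in Corollary 1, we obtain finite length. Lemma 4 completes the proof. □

The exponent $2$ cannot be lowered, even for exact directions.

**Theorem 6.** *For every $p\in\,]1,2[$ there is a convex, continuously differentiable $F:\mathbb R^2\to\mathbb R^2$ with bounded level sets that has the following property. For a suitable starting point and errors $\|e^{(k)}\|=O(k^{-p})$, Algorithm 1 with exact steepest descent directions produces a bounded sequence that does not converge. For $p<3/2$, the gradients can be taken Lipschitz.*

*Proof:* Put $r:=1/(p-1)>1$, $z_j:=8^{-j}$ and $b_j:=z_j^r$. Choose $j_0$ with $\sum_{j\ge j_0}b_j/z_j\le1$ and $b_{j_0}\le1/16$. Let $\chi(t)=0$ for $t\le0$ and $\chi'(t)=\min\{t,1\}$ for $t\ge0$. For $(y,z)\in\mathbb R^2$, define
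$$\Phi(y,z):=\sum_{j\ge j_0}b_j\,\chi\big(z/z_j-2-(-1)^jy\big),\qquad F:=(\Phi+z,\ \Phi-z).$$
The series of gradients converges uniformly. So $\Phi$ is convex and continuously differentiable, with $0\le\partial_z\Phi\le1$. For $p<3/2$ we have $\sum_jb_j/z_j^2<\infty$, and $\nabla\Phi$ is Lipschitz. The level sets of $F$ are bounded, because $\max_iF_i=\Phi+|z|$ is coercive.

The steepest descent direction is $(-\partial_y\Phi,0)$, so only the errors change $z$. If $|y|\le1$ and $z\le4z_j$, the terms with index below $j$ vanish, and $|\partial_y\Phi|\le2b_j$. On the segment $|y|\le1$, $z=4z_j$, the map $F$ is affine and
$$-\partial_y\Phi=(-1)^j\frac{b_j}{1+8^{-r}}.$$

Start at $(0,4z_{j_0})$. For $j\ge j_0$, stage $j$ begins with $z=4z_j$ and $-7/8\le(-1)^jy\le0$. It has two parts.

In the first part we make no errors until $(-1)^jy\ge1/2$. The steplength $1$ is accepted each time, and $(-1)^jy$ grows by an amount between $b_j/2$ and $b_j$. This takes at most $3/b_j$ iterations and ends with $1/2\le(-1)^jy\le5/8$.

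In the second part we make $\lfloor1/(8b_j)\rfloor$ equal errors, which together lower $z$ to $4z_{j+1}$. Meanwhile $y$ changes by at most $1/4$, so $(-1)^jy$ stays in $[1/4,7/8]$. Stage $j+1$ can then begin.

During stage $j$ we have $k=O(1/b_j)$ and $\|e^{(k)}\|=O(z_jb_j)=O(b_j^p)$. Hence $\|e^{(k)}\|=O(k^{-p})$. The sequence is bounded, and both $y\ge1/2$ and $y\le-1/2$ occur infinitely often. □

*Remark 3.* For this $F$, no locally Lipschitz function $V$ satisfies $V(y)\le V(x)-\|y-x\|$ for all exact steps from $x$ to $y$ of the method of [11]. Otherwise the proof of Corollary 1 would show that the sequence above has finite length.

## 8 The constrained case

Stability under all summable errors can be recovered by measuring the criteria from their initial values. This is a reference point scalarization [19].

Let $G\subseteq\mathbb R^n$ be closed and convex, and let all $\nabla F_i$ be $\Lambda$-Lipschitz with $\Lambda>0$. Given $x^{(1)}\in G$, put
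$$\varphi(y):=\max_i\big(F_i(y)-F_i(x^{(1)})\big),$$
$$\varphi_k(y):=\max_i\big(F_i(x^{(k)})-F_i(x^{(1)})+\langle\nabla F_i(x^{(k)}),y-x^{(k)}\rangle\big).$$

**Algorithm 2.**

1. Fix $\Lambda'\ge\Lambda$ and $x^{(1)}\in G$. Let $k:=1$.
2. Take any symmetric matrix $H_k$ with eigenvalues in $[\Lambda,\Lambda']$, and write $\|v\|_k^2:=\langle H_kv,v\rangle$.
3. Let $y^{(k)}$ minimize $\varphi_k(y)+\frac12\|y-x^{(k)}\|_k^2$ over $G$.
4. Put $x^{(k+1)}:=y^{(k)}+e^{(k)}$. Increase $k$ and return to Step 2.

The errors may make $x^{(k)}$ infeasible.

**Theorem 7.** *Suppose that $\varphi$ attains its minimum on $G$ and that $\sum_k\|e^{(k)}\|<\infty$. Then the sequence produced by Algorithm 2 has finite length. Its limit $x^*\in G$ is weakly Pareto optimal on $G$ and satisfies $F(x^*)\le F(x^{(1)})$.*

*Proof:* We have $\varphi_k\le\varphi\le\varphi_k+\frac12\|\cdot-x^{(k)}\|_k^2$. Strong convexity of the subproblem gives the standard inequality
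$$\varphi(y^{(k)})+\tfrac12\|z-y^{(k)}\|_k^2\le\varphi(z)+\tfrac12\|z-x^{(k)}\|_k^2\qquad(z\in G). \tag{15}$$
If $z\in G$ and $\varphi(z)\le\varphi(y^{(k)})$, it follows that $\|y^{(k)}-x^{(k)}\|_k\le2\|z-x^{(k)}\|_k$. So Corollary 1 applies to the chain of nonempty sets $G\cap\{\varphi\le r\}$, with $c=\frac12\sqrt{\Lambda/\Lambda'}$.

The sequence thus has finite length, and $x^{(k)}$ and $y^{(k)}$ have a common limit $x^*\in G$. Passing to the limit in (15) shows that $x^*$ minimizes $\varphi$ on $G$. Both properties of $x^*$ follow. □

For $m=1$, Algorithm 2 is the scaled gradient projection method. Unlike the Hilbert space results in [8], Theorem 7 requires no relation between successive metrics.

## 9 Stochastic gradients

Let $f:\mathbb R^n\to\mathbb R$ be convex, with a minimizer and a $\Lambda$-Lipschitz gradient. Consider
$$x^{(k+1)}=x^{(k)}-t_kH_k\big(\nabla f(x^{(k)})+\xi^{(k)}\big), \tag{16}$$
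where $x^{(1)}$ and the nonincreasing steplengths $t_k>0$ are deterministic. For a filtration $(\mathcal F_k)_k$, let $H_k$ be $\mathcal F_k$-measurable and $\xi^{(k)}$ be $\mathcal F_{k+1}$-measurable. Assume that, for constants $\kappa\in\,]0,1]$ and $s>0$,
$$\langle H_kv,v\rangle\ge\kappa\|v\|^2\ \text{ for all }v,\qquad\|H_k\|\le1,\qquad\mathbb E[\xi^{(k)}\mid\mathcal F_k]=0,\qquad\mathbb E\|\xi^{(k)}\|^2\le s^2 .$$
For a fixed metric, the classical conditions are $\sum t_k=\infty$ and $\sum t_k^2<\infty$ [15]. For a varying metric the exponent changes.

**Theorem 8.**

1. *If $\sum t_k=\infty$ and $\sum t_k^{3/2}<\infty$, then (16) converges almost surely to a minimizer of $f$.*
2. *If $t_1\le1$ and $\sum t_k^{3/2}=\infty$, there is an instance with a convex quadratic $f$ on $\mathbb R^2$, symmetric $H_k$ and $\kappa=1/3$ in which (16) is unbounded with positive probability.*

*Proof: First part.* We use time windows, as is done for Łojasiewicz functions in [18]. Put $T:=\kappa/(12\Lambda)$. Choose $k_1<k_2<\cdots$ so that $\Gamma_j:=\sum_{k_j\le k<k_{j+1}}t_k\in[T,2T]$, and let
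$$\omega_j:=\max_{k_j<l\le k_{j+1}}\Big\|\sum_{k_j\le k<l}t_kH_k\xi^{(k)}\Big\| .$$
Doob's inequality gives $\mathbb E\omega_j\le2s\sqrt{2Tt_{k_j}}$. For $j\ge2$, monotonicity of the steplengths gives $T\sqrt{t_{k_j}}\le\sum_{k_{j-1}\le k<k_j}t_k^{3/2}$. Hence $\sum_j\omega_j<\infty$ almost surely. Fix an outcome with this property.

For a given $j$, write $x:=x^{(k_j)}$ and $g:=\nabla f(x)$, and let $\rho_j$ be the maximum of $\|x^{(l)}-x\|$ over $k_j\le l\le k_{j+1}$. From $\rho_j\le2T(\|g\|+\Lambda\rho_j)+\omega_j$ we get
$$\rho_j\le4T\|g\|+2\omega_j. \tag{17}$$

If $T\|g\|\le\omega_j$, set $y:=x$. Then $\|x^{(k_{j+1})}-y\|\le6\omega_j$.

If $T\|g\|>\omega_j$, set $y:=x-\sum_{k_j\le k<k_{j+1}}t_kH_k\nabla f(x^{(k)})$. Then $\|x^{(k_{j+1})}-y\|\le\omega_j$. By (17), $\|\nabla f(x^{(k)})-g\|\le\kappa\|g\|/2$ throughout the window, so
$$\langle g,x-y\rangle\ge\tfrac\kappa2\Gamma_j\|g\|^2,\qquad\|x-y\|\le\tfrac32\Gamma_j\|g\|. \tag{18}$$
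It follows that
$$f(x)-f(y)\ge\langle g,x-y\rangle-\tfrac\Lambda2\|x-y\|^2\ge\tfrac{5\kappa}{16}\Gamma_j\|g\|^2\ge\tfrac\kappa5\|g\|\,\|x-y\| .$$
By (1), $(x,y)$ is a $(\kappa/5)$-step for the level sets of $f$.

Corollary 1 now shows that the distances $\|x-y\|$ are summable over $j$ and that $(x^{(k_j)})_j$ converges. In the first case $\|g\|\le\omega_j/T$, and in the second $\|g\|\le2\|x-y\|/(\kappa T)$ by (18). So $\nabla f(x^{(k_j)})\to0$, and $\rho_j\to0$ by (17). The whole sequence therefore converges to a minimizer.

*Second part.* Take $f(x)=x_1^2/2$, $x^{(1)}=0$, and independent standard normal variables $\zeta_k$. Let $\varsigma_k\in\{-1,1\}$ be the sign of $x_1^{(k)}$, with $\varsigma_k=1$ at zero, and put
$$H_k:=\frac13\begin{pmatrix}2&\varsigma_k\\ \varsigma_k&2\end{pmatrix},\qquad\xi^{(k)}:=H_k^{-1}\begin{pmatrix}\zeta_k\\0\end{pmatrix}.$$
Then
$$x_1^{(k+1)}=\big(1-\tfrac23t_k\big)x_1^{(k)}-t_k\zeta_k,\qquad x_2^{(k+1)}=x_2^{(k)}-\tfrac13t_k|x_1^{(k)}| .$$
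The variable $x_1^{(k)}$ is centered and normal. By induction, its variance is at least $\min\{t_1,\frac12\}\,t_k$ for $k\ge2$. Hence $Z_N:=\sum_{k\le N}t_k|x_1^{(k)}|$ satisfies $\mathbb EZ_N\to\infty$.

Minkowski's inequality gives $\mathbb EZ_N^2\le\frac\pi2(\mathbb EZ_N)^2$. By the Paley–Zygmund inequality, $Z_N\ge\frac12\mathbb EZ_N$ with probability at least $1/(2\pi)$. Since $Z_N$ is nondecreasing, $x_2^{(k)}\to-\infty$ with at least this probability. □

## 10 Final remarks

### 10.1 Continuous time

Let $f$ be as in Theorem 3. Suppose that a locally absolutely continuous curve satisfies $\dot x=-H(t)\nabla f(x)+e(t)$, where $\langle H(t)v,v\rangle\ge\kappa\|v\|^2$ and $\|H(t)\|\le1$. Take $\delta=\kappa/2$. By (12) and the Lipschitz bound,
$$\frac{d}{dt}V(x)\le-\|H\nabla f(x)\|+K\|e\|\qquad\text{almost everywhere.}$$
The length of the curve is therefore at most $K\operatorname{dist}(x(0),S)+(K+1)\int_0^\infty\|e(t)\|\,dt$. For convex functions, this extends the length estimates of [14, 9] to forced flows in a varying metric.

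### 10.2 Open questions

The proof of Theorem 1 uses compactness of the sphere and gives no explicit value for $K(n,c)$. An effective bound would be of interest.

For several criteria, Theorems 5 and 6 leave open the case $p=2$. With Lipschitz gradients they leave open the range $3/2\le p\le2$. The feasible direction method of [11] is not covered by Theorem 7.
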